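\documentclass[11pt,letterpaper]{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm}
\usepackage{tikz}
\usepackage{hyperref}

\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\def\defn#1{\textbf{\textit{#1}}}
\newcommand{\INC}{\texttt{INC}}
\newcommand{\DEC}{\texttt{DEC}}
\newcommand{\HALT}{\texttt{HALT}}

\title{Counter Machines from One Two-State Gadget:\\
  A Short Proof that 0-Player Motion Planning\\ with Spawners is RE-Complete}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
Ani, Coulombe, Demaine, Diomidova, Gomez, Hendrickson, and Lynch proved that
robot reachability is RE-complete in 0-player directed-edge motion planning
with spawners. Their reduction combines a spawner with three other gadgets:
increment, register, and UPDSDS. We give a shorter proof, in the same
synchronous model, that needs only one spawner and the two-state UPDSDS gadget.
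A counter is a loop of moving robots, and the robot that executes an increment
joins the loop while a new robot takes over the program. A small change removes
one of the gadget's two switches. These results answer their question of whether
a smaller set of gadgets is undecidable. Passing control between robots also
gives a short reduction from Petri nets to their 1-player model with symmetric
self-closing doors.
\end{abstract}

\section{Introduction}

One robot in a finite maze of finite-state gadgets has only finitely many
configurations. An endless supply of robots can store unbounded numbers.
This paper shows that very little machinery is needed to compute with them.

We work in the \defn{motion-planning-through-gadgets framework}
\cite{DGLR18,DHL20}. Its 0-player version, in which every move is forced, lies
in PSPACE when there is one robot \cite{ADHL22}. Ani et al.\ \cite{ACD23} added
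\defn{spawners}, which create a robot in every round, and proved that
reachability then becomes RE-complete \cite[Lemma~3.1 and Theorem~3.2]{ACD23}.
That is the theorem we reprove; we know of no proof other than theirs.
Representing a counter by a number of moving objects goes back at least to
Hamilton's proof that Braid is undecidable \cite{Ham14}. The MIT Hardness Group
\cite{MHG24} later developed this idea into a theory of infinite-state
counter gadgets for one player.

\paragraph{0-player with one gadget.}
In \cite{ACD23}, a single robot executes the whole program of a counter machine.
Each counter is a crowd waiting at a 3-state, 10-location register gadget, and
a 4-state, 10-location increment gadget sends new robots to these crowds.
Because all instructions share this hardware, the executing robot must mark
its instruction in a UPDSDS gadget, leave to do the work, and find the mark
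again along one of two return paths.

In Section~\ref{sec:zero}, we remove the register gadget, the increment gadget,
and the return paths by making two changes.
\begin{itemize}
  \item \emph{Counters travel to the instructions.} The robots of a counter
    circle a loop that visits every instruction decrementing that counter.
    An instruction can therefore take a robot off the loop locally.
  \item \emph{Control passes between robots.} To increment, the executing robot
    joins the loop itself, and a robot from the spawner continues the program.
\end{itemize}
The connection graph then follows the flowchart of the program, and
correctness is one invariant checked on two kinds of instruction.
We keep from \cite{ACD23} the UPDSDS gadget and the principle of the zero test:
change a state, wait, and see whether another robot has changed it back.
The price is $O(n^2)$ gadgets for $n$ instructions instead of $O(n)$,
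which does not matter for RE-hardness.

Ani et al.\ asked whether a smaller set of gadgets is undecidable, and in
particular whether one needs gadgets that release one robot from a crowd stuck
at an entrance. Theorem~\ref{thm:main} uses just one of their three gadgets,
and Theorem~\ref{thm:small} uses only part of it. In both, no robot is ever
stuck at an entrance, although we do divert single robots from a moving stream.

\paragraph{1-player with arbitrarily many robots.}
In Section~\ref{sec:one}, which is independent of the main proof, we pass
control between robots to simulate a Petri net with symmetric self-closing
doors. Together with known bounds for Petri nets, this recovers the three
1-player completeness theorems of \cite{ACD23}. The saving here is more modest.
We do not revisit their 2-player game.

\section{Standard Gadget Model}

A \defn{gadget} has finitely many \defn{states} and \defn{locations}, and a set
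of \defn{transitions} $(S,a)\to(S',b)$. Such a transition lets a robot at
location $a$ cross to location $b$ when the gadget is in state $S$, leaving it
in state $S'$. The gadget is \defn{deterministic} if each pair $(S,a)$ begins at
most one transition. A \defn{system} is a finite collection of gadgets with
initial states, together with a \defn{connection graph} on their locations.
As in \cite{ACD23}, this graph need not be planar, and any number of robots may
share a location. \defn{Robot reachability} asks whether some robot can reach a
given target location.

\section{0-Player Motion Planning with Spawners}
\label{sec:zero}

We recall the model of \cite{ACD23}, prove the main theorem, and then shrink
the gadget.

\subsection{Model}

In \defn{0-player directed-edge motion planning with spawners}, all gadgets are
deterministic and the connection graph is directed. Each location is either an
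\defn{entrance}, with no outgoing edge, or an \defn{exit}, with no incoming edge
and at most one outgoing edge. A \defn{spawner} is a gadget consisting of one
exit. Time passes in \defn{rounds}. In a round, every robot takes one turn,
oldest first, and then every spawner creates a robot. On its turn, a robot
follows its edge to an entrance and makes one transition from there, if it can.

We say that a robot at an exit is \defn{heading for} the entrance to which that
exit is wired. An exit with no edge is a \defn{dead end}, and a robot there is
stuck forever.

\begin{lemma}\label{lem:re}
For any finite set of gadgets, robot reachability in this model is in RE.
\end{lemma}
\begin{proof}
Each round has finitely many turns. Simulate them, and accept when a robot
reaches the target.
\end{proof}

\subsection{RE-hardness}

\paragraph{Counter machines.}
A \defn{counter machine} has finitely many counters, initially $0$, and
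instructions $1,\dots,n$. It starts at instruction~$1$. Instruction $n$ is
\HALT, and every other instruction has one of two forms.
\begin{itemize}
  \item $\INC(c,j)$: add $1$ to counter $c$ and go to $j$.
  \item $\DEC(c,j,k)$: if counter $c$ is positive, subtract $1$ and go to $j$;
    otherwise go to $k$.
\end{itemize}
Deciding whether such a machine halts is RE-complete \cite{Min67}. This is the
only outside result used in this section. By adding unreachable instructions,
we may assume that every counter has a \DEC{} instruction.

\paragraph{UPDSDS gadget.}
The \defn{UPDSDS gadget} has states \emph{up} and \emph{down}, and three
components that share this state. In the vocabulary of \cite{ADHL22}, they are
a set-up line and two set-down switches.
\begin{itemize}
  \item The \defn{line} has one entrance and one exit. Crossing it sets the
    state to up.
  \item The \defn{first switch} and the \defn{second switch} each have one
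    entrance, an \emph{up exit}, and a \emph{down exit}. A robot leaves by the
    exit that matches the current state, and sets the state to down.
\end{itemize}
Every entrance is open in both states, so a robot that is not at a dead end
crosses exactly one gadget per round.

\paragraph{Tracks.}
A \defn{track} is a sequence of gadgets whose first switches are wired in
series, each down exit to the next entrance. A \defn{loop} is a track closed
into a cycle. A robot is \defn{on} a track if it is heading for one of these
entrances. While the gadgets of a track are down, robots move along it without
changing any state. If one gadget is up, the first robot to cross its first
switch is \defn{diverted} through the up exit and sets it down again.

\begin{theorem}\label{thm:main}
Robot reachability in 0-player directed-edge motion planning with spawners is
RE-complete, even with only UPDSDS gadgets, one spawner, and no initial robots.
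In particular, it is RE-complete for the spawner, increment, register, and
UPDSDS gadgets combined.
\end{theorem}

\begin{proof}
By Lemma~\ref{lem:re}, it suffices to reduce from halting. Given a counter
machine, take a gadget $G_i$ for each instruction $i$, and a starting gadget
$G_0$. Initially $G_0$ is up and all other gadgets are down. Let $e_i$ be the
entrance of the line of $G_i$. The target is $e_n$.

The spawner feeds the \defn{supply track}, which consists of $G_0$ followed by
the gadgets of all \INC{} instructions. For each counter $c$, the gadgets of the
instructions $\DEC(c,\cdot,\cdot)$ form \defn{loop $c$}, whose length is at
most~$n$. The remaining edges are as follows; see Figure~\ref{fig:instructions}.
\begin{itemize}
  \item For $G_0$, the up exit of the first switch leads to $e_1$.
  \item For $i\colon\INC(c,j)$, the line leads onto loop $c$, at any point.
    The up exit of the first switch leads to $e_j$.
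  \item For $i\colon\DEC(c,j,k)$, the line leads through a \defn{delay track}
    of $n$ new gadgets to the second switch of $G_i$. The down exit of this
    switch leads to $e_j$, and its up exit leads to $e_k$.
\end{itemize}
All other exits are dead ends.

\begin{figure}[tbp]
\centering
\begin{tikzpicture}[>=stealth,font=\small,thick]
  \begin{scope}
    \draw[gray,rounded corners,fill=gray!10] (0,0) rectangle (2,3.2);
    \node at (1,-0.45) {$i\colon\INC(c,j)$};
    \draw[->] (-0.5,2.8) node[left] {$e_i$} -- (2.5,2.8) node[right] {loop $c$};
    \draw[->] (-0.5,0.5) node[left] {supply} -- (2.5,0.5) node[right] {supply};
    \draw[->,dashed] (0.6,0.5) -- (1.4,1.0) -- (2.5,1.0) node[right] {$e_j$};
  \end{scope}
  \begin{scope}[xshift=7.6cm]
    \draw[gray,rounded corners,fill=gray!10] (0,0) rectangle (2,3.2);
    \node at (1,-0.45) {$i\colon\DEC(c,j,k)$};
    \node[draw] (d) at (3.3,2.25) {delay};
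    \draw[->] (-0.5,2.8) node[left] {$e_i$} -| (d.north);
    \draw[->] (d.south) |- (-0.5,1.7) node[left] {$e_j$};
    \draw[->,dashed] (1.4,1.7) -- (0.6,2.2) -- (-0.5,2.2) node[left] {$e_k$};
    \draw[->] (-0.5,0.5) node[left] {loop $c$} -- (2.5,0.5) node[right] {loop $c$};
    \draw[->,dashed] (0.6,0.5) -- (1.4,1.0) -- (2.5,1.0) node[right] {dead end};
  \end{scope}
\end{tikzpicture}
\caption{The gadget $G_i$ for each kind of instruction. From top to bottom: the
line, the second switch (unused on the left), and the first switch. Dashed
branches are taken in the up state.}
\label{fig:instructions}
\end{figure}

Say that the system \defn{represents} instruction $i$ with counter values
$(x_c)$, at a moment between turns, if
\begin{enumerate}
  \item every gadget is down;
  \item one robot, the \defn{leader}, is heading for $e_i$;
  \item exactly $x_c$ robots are on loop $c$, for each $c$; and
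  \item every other robot is on the supply track or at a dead end.
\end{enumerate}
These conditions persist until the leader moves. They first hold, for
instruction $1$ with all counters $0$, when the first robot is diverted at
$G_0$. Now suppose that they hold for some $i<n$. On its next turn, say in
round $t$, the leader sets $G_i$ up. We show that the system goes on to
represent the machine's next configuration.

\emph{Increment.}
If instruction $i$ is $\INC(c,j)$, the leader is now on loop $c$, which thus
has $x_c+1$ robots. The spawner never stops, so some robot on the supply track
eventually reaches $G_i$. The first to do so sets $G_i$ down and heads for
$e_j$. It is the new leader.

\emph{Decrement.}
If instruction $i$ is $\DEC(c,j,k)$, the leader spends rounds $t+1,\dots,t+n$
on the delay track. This is enough time for a full lap of loop $c$.
If $x_c>0$, some robot of the loop therefore reaches $G_i$ before the leader
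returns. The first to do so sets $G_i$ down and is diverted to a dead end, and
the other $x_c-1$ stay on the loop. The leader then finds $G_i$ down and heads
for $e_j$. If $x_c=0$, no other robot enters $G_i$. The leader finds it up,
sets it down, and heads for~$e_k$.

In each case conditions 1--4 hold again, for the next configuration, and no
robot heads for the entrance of a line in the meantime. If the machine halts,
a leader therefore reaches $e_n$. If it does not, these steps continue forever
and make up the whole run, so no robot reaches $e_n$.
\end{proof}

The proof uses only that each robot takes one turn per round. The reduction
therefore remains correct if the order of turns changes arbitrarily from round
to round.

\subsection{A Smaller Gadget}

Deleting the second switch of the UPDSDS gadget leaves the
\defn{set-up line/set-down switch} of \cite{ADHL22}, which has two states and
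five locations.

\begin{theorem}\label{thm:small}
Robot reachability in 0-player directed-edge motion planning with spawners is
RE-complete with only the set-up line/set-down switch and one spawner.
\end{theorem}
\begin{proof}
In the proof above, only the instructions $i\colon\DEC(c,j,k)$ use a second
switch. For each of them, add gadgets $P_i$ and $Z_i$, initially down. Keep
$G_i$ on loop $c$, and wire the rest as follows.
\begin{itemize}
  \item The line of $G_i$ leads through a delay track of length $n+2$ to the
    switch of $P_i$. The up exit of $G_i$ leads to the switch of $Z_i$.
  \item The up exit of $P_i$ leads to $e_j$. Its down exit leads through the
    line of $Z_i$ to the switch of $G_i$.
  \item The up exit of $Z_i$ leads to $e_k$. Its down exit leads through the
    line of $P_i$ to a dead end.
\end{itemize}
Suppose the leader sets $G_i$ up in round $t$. If $x_c>0$, exactly one robot is
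diverted at $G_i$, by round $t+n$. It finds $Z_i$ down, sets $P_i$ up by round
$t+n+2$, and stops. In round $t+n+3$, the leader finds $P_i$ up and heads for
$e_j$. If $x_c=0$, the leader finds $P_i$ down and sets $Z_i$ up. It then
crosses the switches of $G_i$ and $Z_i$, finds both up, and heads for $e_k$.
In both cases all gadgets end down, so the rest of the proof is unchanged.
\end{proof}

\section{1-Player Motion Planning with Spawners and/or Destroyers}
\label{sec:one}

Now the connection graph is undirected, and we call its connected components
\defn{nodes}. Robots start at specified nodes. In each move, the player either
sends one robot through one transition or creates a robot at a spawner.
A \defn{destroyer} deletes every robot that arrives at its node.
\defn{Multi-robot targeted reconfiguration} asks whether the player can reach
a given state of every gadget together with a given number of robots at every
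node. The \defn{symmetric self-closing door} \cite{ABD20} has just two
transitions, $(1,A)\to(2,B)$ and $(2,C)\to(1,D)$.

\subsection{Petri Nets}

A \defn{Petri net} has finitely many \defn{dishes} and \defn{rules}.
A configuration is a vector $x$ of token counts, one per dish. A rule is a pair
$(u,v)$ of such vectors; it applies when $x\ge u$, and replaces $x$ by $x-u+v$.
Write $|u|$ for the sum of the entries of $u$. Given an initial configuration
and a vector $w$, the following are known, with the lower bounds holding even
for numbers written in unary.
\begin{enumerate}
  \item[(a)] Deciding whether some $x\ge w$ is reachable is EXPSPACE-complete
    \cite{Lip76,Rac78}; see also \cite{Esp98}.
  \item[(b)] Deciding whether $w$ is reachable is ACKERMANN-complete
    \cite{LS19,CO22,Ler22}.
  \item[(c)] If every rule has $|u|=|v|$, deciding whether $w$ is reachable is
    PSPACE-complete \cite{JLL77}.
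\end{enumerate}

\subsection{Equivalence between Petri Nets and Gadgets}

\paragraph{Gadgets to Petri nets.}
This direction is as in \cite{ACD23}. Make a dish for each node and for each
state of each gadget in the system. A transition $(S,a)\to(S',b)$ becomes a rule
that moves one token from $S$ to $S'$ and one from the node of $a$ to the node
of $b$. A spawner becomes a rule that adds a token to its node. Omit from all
rules any token added to a destroyer's node. Moves then correspond exactly to
rule applications.

\paragraph{Petri nets to gadgets.}
Like \cite{ACD23}, we use one door for each token that a rule consumes or
produces. Their construction has a permanent control robot and moves tokens
through intermediate locations. In ours, control changes hands at every door.

Make a node for each dish, with one robot per initial token. Add a
\defn{source} with a spawner, a \defn{sink}, and a \defn{hub} holding one robot.
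A \defn{chain} for $(u,v)$ consists of nodes $q_0,\dots,q_m$ and $m=|u|+|v|$
doors in state~$1$. Door $t$ has $A$ at $q_{t-1}$ and $D$ at $q_t$.
\begin{itemize}
  \item The first $|u|$ doors correspond to the tokens of $u$. Each has $B$ at
    the sink and $C$ at its token's dish.
  \item The last $|v|$ doors correspond to the tokens of $v$. Each has $B$ at
    its token's dish and $C$ at the source.
\end{itemize}
For each rule other than $(0,0)$, add a chain whose ends $q_0$ and $q_m$ are the
hub and whose other nodes are new. Call the hub and all the $q_t$
\defn{control nodes}.

\begin{lemma}\label{lem:chain}
The dish counts that can occur while a robot is at the hub are exactly the
reachable configurations of the net. At such times, all doors are in state~$1$
and the other control nodes are empty.
\end{lemma}
\begin{proof}
Every move preserves the equation
\[
  \#\{\text{robots at control nodes}\}+\#\{\text{doors in state }2\}=1 .
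\]
So door traversals come in pairs: $A\to B$, then $C\to D$ in the same door.
A pair moves control from $q_{t-1}$ to $q_t$. At a door of $u$, it removes one
robot from the dish, and can be completed exactly when that dish is nonempty.
At a door of $v$, it adds one robot to the dish, and can always be completed by
spawning. From an inner control node, the only way out is the next door. Hence
a chain can be completed exactly when its rule applies, and completing it
applies the rule.
\end{proof}

\subsection{Complexity of Reachability and Reconfiguration}

\begin{theorem}[\cite{ACD23}]
In the 1-player model with symmetric self-closing doors and a spawner:
\begin{enumerate}
  \item[(a)] robot reachability is EXPSPACE-complete, with or without a
    destroyer;
  \item[(b)] multi-robot targeted reconfiguration is ACKERMANN-complete with a
    destroyer;
  \item[(c)] multi-robot targeted reconfiguration is PSPACE-complete without a
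    destroyer.
\end{enumerate}
\end{theorem}
\begin{proof}
The upper bounds in (a) and (b) follow from the translation to Petri nets
(in (a), ignore any destroyer at the target). In (c), the number of robots never
decreases, so on a successful play it never exceeds the target total. We can
thus guess the play in polynomial space, and NPSPACE${}={}$PSPACE.

Each lower bound is a reduction from the Petri-net problem with the same
letter, using Lemma~\ref{lem:chain}. For (a), assume $w\ne0$ and add a chain for
$(w,0)$ from the hub to a new target node. It can be completed exactly when the
dish counts are at least $w$. No robot can leave the sink, so no destroyer is
needed.

For (b), put the destroyer at the sink. Ask for all doors in state $1$, one
robot at the hub, counts $w$ at the dishes, and no other robots. The player
can leave the source empty by spawning only when a door needs a robot.

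For (c), use the same target, but merge the source and sink into one ordinary
node and move the spawner to an isolated node. In each chain, the first $|u|$
doors leave at the merged node exactly the $|v|=|u|$ robots that the remaining
doors need. So the proof of Lemma~\ref{lem:chain} still applies, and the merged
node is empty after each chain.
\end{proof}

\section{Open Problems}

Our 0-player reductions let edges cross. Do Theorems~\ref{thm:main}
and~\ref{thm:small} hold for planar systems?

With one robot, 0-player motion planning is PSPACE-complete for every unbounded
output-disjoint deterministic 2-state input/output gadget with multiple
nontrivial inputs \cite{ADHL22}. The set-up line/set-down switch is one such
gadget. Does a spawner make all of them RE-complete? The simulations in
\cite{ADHL22} assume a single robot, so they do not transfer automatically.

Finally, we do not settle the 0-player questions of \cite{ACD23} about
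self-closing doors and reversible deterministic gadgets.

\end{document}
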